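# Accuracy of the Cavity Method for the Hyperscalable Pull Policy at Threshold Update Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hyperscalable pull policy balances load over $N$ servers with less than one message per job. When only idle servers send updates, the cavity method predicts that one update per $m$ jobs is exactly what is needed to bound the queue lengths by $m$. It also predicts that the queue length distribution is then insensitive to the job size distribution. We ask how accurate this prediction is for finite $N$.

For $m\ge2$ and phase-type job sizes, the answer is governed by $\gamma=1/(k(m-1)+2)$, where $k$ is the least number of phases that a job can visit. At every load below one, the stationary distribution of the state of a server differs from the cavity distribution by at least order $N^{-\gamma}$. We further show that the mean queue length falls short of its cavity value by an explicit constant times $N^{-\gamma}$, with non-Gaussian fluctuations, in three cases:

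- at late, polynomially bounded times after a start from the cavity distribution;
- at such times after an empty start, for new-better-than-used (NBU) job sizes;
- in steady state, for NBU job sizes and loads below $1/2$.

## 1 Introduction

Communication overhead is a major concern for load balancers in large clusters. The hyperscalable policies of van der Boor, Borst and van Leeuwaarden [2] reduce it by assigning jobs on the basis of queue length estimates that are only occasionally updated. Hellemans, Kielanski and Van Houdt [10] introduced a pull version, in which the servers initiate the updates, and computed its queue at the cavity for phase-type (PH) job sizes. At load $\lambda$ and update rate $\delta$, its maximum queue length is smallest when only idle servers send updates, and it then equals $\lceil\lambda/\delta\rceil$. The *thresholds* $\delta=\lambda/m$ are therefore natural operating points.

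Exactness of the cavity method is conjectured in [10] and supported by simulation. One of those experiments stands out. With $N=10^5$ servers, three of the four settings for the pull policy have a relative error below $0.1\%$, while the fourth has an error of $2.67\%$. The fourth setting lies at a threshold. We show that thresholds have their own finite-size behaviour, with an error exponent that can be arbitrarily close to zero.

For smooth models with an exponentially stable fixed point, the mean field approximation has bias and mean square error $O(1/N)$ [7, 16], and the bias result extends to models with two time scales [1]. A bias of order $N^{-1/2}$ is observed in [8] in an example without exponential stability. For server pools with an integer load, the fluctuations are also of relative order $N^{-1/2}$ [15].

The closest result that we know of is due to Jonckheere and Prabhu [11]. They use the product form of an insensitive policy with buffers of size $\theta$ to obtain the scale $N^{\theta/(\theta+1)}$, and a limit of the same shape as ours, at load one. Kalimulina [12] obtains a nonlinear diffusion limit for SQ($d$) at load $1-1/N$. Similar laws are classical for mean field models at a phase transition [4, 5]. In our setting the load is fixed and may be arbitrarily small, no product form is available, and the exponent depends on the job size distribution.

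Our analysis separates one slow variable from a stable fast system, in the spirit of [4, 13]. As the drift is discontinuous at the fixed point, we derive the required estimates directly for the finite system.

Section 2 describes the model and Section 3 summarizes the results. Section 4 studies the system near the cavity distribution, Section 5 the stationary system and Section 6 NBU job sizes. Section 7 returns to the experiment above and Section 8 concludes.

## 2 Model Description

There are $N$ first-come-first-served servers of unit speed. Jobs arrive as a Poisson process with rate $\lambda N$, where $0<\lambda<1$. Their sizes are independent copies of a variable $Z$ with mean one and a PH distribution $(\alpha,S)$. We write $s^*=-S\mathbf 1$. Server $i$ holds $q_i$ jobs, and the dispatcher stores an estimate $e_i\ge q_i$.

- An arriving job joins a server with the lowest estimate, with ties broken uniformly at random. That estimate increases by one.
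- An idle server sends updates at rate $\delta_0$. An update sets its estimate to zero.

This is the pull policy of [10] with $\delta_1=0$. Its overall update rate is $\delta=(1-\lambda)\delta_0$. Throughout the paper we assume that
$$\lambda=m\delta\quad\text{for an integer } m\ge2, \tag{1}$$
and we put $\kappa=m\delta_0=\lambda/(1-\lambda)$.

Under (1), the queue at the cavity alternates between an exponential idle period and the service of a batch of $m$ jobs. Its estimate always equals $m$, and each of the queue lengths $1,\dots,m$ has probability $\delta$. Its mean queue length is $q^*=\lambda(m+1)/2$ and its mean response time is $(m+1)/2$.

We say that server $i$ has $(m-e_i)^+$ *free slots*, and we define
$$H=\sum_i(m-e_i)^+,\qquad Q=\frac1N\sum_iq_i .$$
The job sizes are NBU if $P[Z>x+y]\le P[Z>x]P[Z>y]$ for all $x,y\ge0$. Exponential and Erlang job sizes are NBU.

## 3 Main Results

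Let $k$ be the least number of phases that a job can visit, and let $a=\alpha S^{k-1}s^*>0$. Equivalently, the density of $Z$ behaves as $ax^{k-1}/(k-1)!$ near zero. Define
$$r=k(m-1)+1,\qquad \gamma=\frac1{r+1},\qquad h_N=N^{1-\gamma},\qquad \tau_N=N^{1-2\gamma},$$
$$\beta=a^{m-1}\delta^{2-r},\qquad \sigma^2=\lambda\left(1+\lambda^2\,\mathrm{Var}[Z]+m(1-\lambda)^2\right).$$
Note that $r\ge2$ and $\gamma\le1/3$. Consider the diffusion
$$d\xi=-\beta\xi^r\,du+\sigma\,d\mathcal B,\qquad\text{reflected at }0, \tag{2}$$
where $\mathcal B$ is a standard Brownian motion. Its invariant density on $[0,\infty)$ is proportional to $\exp(-2\gamma\beta x^{r+1}/\sigma^2)$ and has mean
$$\bar\xi=\left(\frac{\sigma^2}{2\gamma\beta}\right)^{\gamma}\frac{\Gamma(2\gamma)}{\Gamma(\gamma)} .$$

We say that the *critical limit* holds at times $t_N$ if both of the processes
$$H(t_N+u\tau_N)/h_N\qquad\text{and}\qquad N^\gamma\big(q^*-Q(t_N+u\tau_N)\big),\qquad u\ge0,$$
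converge in distribution to the stationary solution of (2). The corresponding statement for the mean is
$$E[Q(t_N)]=q^*-\bar\xi\,N^{-\gamma}+o(N^{-\gamma}). \tag{3}$$
Times $t_N$ are called *late* if $t_N/\tau_N\to\infty$ and $t_N$ is bounded by a power of $N$. We prove the following.

- For all PH job sizes and all loads, the critical limit and (3) hold at late times after a start from the cavity distribution (Theorem 4.5).
- For all PH job sizes and all loads, the stationary system satisfies $\liminf N^\gamma P[e_1\ne m]\ge\bar\xi$. If this probability tends to zero, as the cavity method predicts, then the critical limit holds in steady state (Theorem 5.3).
- For NBU job sizes and all loads, the critical limit and (3) hold at late times after an empty start (Theorem 6.3).
- For NBU job sizes and $\lambda<1/2$, the critical limit holds in steady state, and the mean response time equals $(m+1)/2-(\bar\xi/\lambda)N^{-\gamma}+o(N^{-\gamma})$ (Theorem 6.4).

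The mechanism is as follows. Updates create free slots at the same mean rate at which arrivals fill them, so $H$ is nearly a random walk. When $H$ is large, a server receives $m-1$ jobs right after its update, and it receives the last one at rate about $\delta N/H$. The last slot is lost only if the server first completes $m-1$ jobs and sends another update. This takes $r$ transitions, so the force that pulls $H$ back is only of order $N(H/N)^r$.

## 4 The system near the cavity distribution

Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on the model parameters. We take $N$ large and put $\ell=\log N$ and $\omega=N^{\gamma/2}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-n})$ for every $n$. All times lie in $[0,N^K]$, for an arbitrary fixed $K$.

### 4.1 State transitions

We give each idle server a phase as well, namely the initial phase of its next job, drawn in advance from $\alpha$. A server in state $(q,e,j)$ then moves as follows.

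- An arrival takes it to $(q+1,e+1,j)$.
- If $q\ge1$, *service transitions* take it to $(q,e,j')$ at rate $S_{jj'}$ for $j'\ne j$, and to $(q-1,e,j')$ at rate $s^*_j\alpha_{j'}$.
- If $q=0$, an update takes it to $(0,0,j)$ at rate $\delta_0$.

Call a server *overfull* if $e\ge m+2$. Group the transitions into finitely many types according to their kind and the old and new state of the server, identifying all overfull states. The count of each type is a time-changed unit Poisson process with rate at most $CN$. Poisson tail bounds and a union bound show that w.o.p., for every type and every time interval, the count $\mathcal N$ and the integrated rate $\mathcal A$ satisfy
$$|\mathcal N-\mathcal A|\le\ell\sqrt{\mathcal A}+\ell^2. \tag{4}$$
All pathwise statements below are made on this event. In particular, $\mathcal N=(1+O(\varepsilon))\mathcal A+O(\omega)$ whenever $\varepsilon\ge N^{-\gamma/3}$. Moreover, the martingales $M^Y$, $M^H$ and $M$ below change by at most $C\ell\sqrt{N(t-s)}+C\ell^2$ over $[s,t]$.

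Let $z=(-S)^{-1}\mathbf 1$ and $\varphi=\alpha(-S)^{-1}$, and let $j_0$ minimize $z_j$. The *filled state* of a server with $h\geq 0$ free slots is $(q+h,e+h,j)$, except that overfull servers are given the filled state $(0,m+1,j_0)$. Filled states lie in the finite set
$$\Omega=\{(q,e,j): e\in\{m,m+1\},\ 0\le q\le e\}.$$
Let $A$ be the rate matrix on $\Omega$ consisting of the service transitions and of jumps from $(0,e,j)$ to $(m,m,j)$ at rate $\delta_0$. It has a single closed class. Its invariant vector is the cavity distribution $\pi$, given by $\pi(0,m,j)=(1-\lambda)\alpha_j$ and $\pi(q,m,j)=\delta\varphi_j$ for $1\le q\le m$. We use the following quantities:

- $Y$ is the row vector of the numbers of servers in each filled state, minus $N\pi$, and $D=\|Y\|_1$;
- $J$ is the number of free slots at idle servers;
- $B$ is the number of overfull servers;
- $X(t)=\lambda N\int_0^t1\{H=0\}\,du$.

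At most $D$ servers have an estimate above $m$. So when $D<N$, overfull servers receive no jobs and $B$ cannot increase.

An arrival that finds $H>0$ leaves all filled states unchanged. Apart from arrivals, the filled state of a server follows $A$, unless the server is overfull or is idle with a free slot. Hence
$$dY=YA\,dt+\rho\,dX+O(J+B)\,dt+dM^Y, \tag{5}$$
where $\rho$ is the mean change of $Y$ at an arrival in the current state.

Let $\iota$ be the indicator vector of $q=0$. The number of idle servers is $I=(1-\lambda)N+Y\iota+O(J+B)$, and updates increase $H$ at rate $\delta_0(mI-J)$. By (1),
$$dH=\kappa Y\iota\,dt+dX+O(J+B)\,dt+dM^H. \tag{6}$$
Each term in (5) has entries summing to zero, and $e^{tA}$ contracts such vectors exponentially. Variation of constants therefore gives, for $t-s\le\ell$,
$$D(t)\le Ce^{-c(t-s)}D(s)+C\int_s^te^{-c(t-u)}\big(dX+(J+B)\,du\big)+CN^{3/5}. \tag{7}$$

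The slow variable is $W=H-\lambda Yw$, where $w(q,e,j)=q+z_j$. Clearly $|W-H|\le CD$. Its drift is found server by server.

- Service decreases $w$ at mean rate one, so a busy server that is not overfull contributes $\lambda$.
- An idle server with $h$ free slots that is not overfull contributes $\delta_0(1-\lambda)(m-h)=\lambda-\delta h$.
- An overfull server contributes at most $\lambda$, by the choice of $j_0$.

An arrival changes $W$ by $-1$ if $H>0$, by $-\lambda$ if the lowest estimate is $m$, and by a bounded amount otherwise. Thus
$$dW\le-\delta J\,dt+C\,dX+dM, \tag{8}$$
and, when $B=0$ and $D<N$,
$$dW=-\delta J\,dt+(1-\lambda)\,dX+dM. \tag{9}$$

### 4.2 Stability of the filled states

A job that finds no free slot delays later updates, which may in turn cause more such jobs. We first show that this feedback is harmless near $\pi$, so that $X$ can be removed from (7).

**Lemma 4.1.** *There is an $\varepsilon_0>0$ with the following property. Suppose that $D\le\varepsilon_0N$ on $[s,t)$, and that $\eta\ge N^{3/5}$ bounds the integral of $J+B$ over each subinterval of length at most one. Then $D(t)\le C(e^{-c(t-s)}D(s)+\eta)$.*

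*Proof.* Let $f_t=\kappa\int_0^te^{uA}\iota\,du-\lambda t\mathbf 1$. Its entries are $m$ times the mean number of updates in $[0,t]$ of the chain $A$, minus $\lambda t$. As $\kappa\pi\iota=\lambda$, it has bounded variation on $[0,\infty)$, and $\pi f_t=0$.

Let $\pi^+$ be the distribution obtained from $\pi$ by adding one job. Under $\pi$ the updates form a stationary point process with rate $\delta$. Under $\pi^+$ they are distributed as that process delayed by an independent copy of $Z$. Hence
$$(\pi^+-\pi)f_t=m\delta E[(t-Z)^+]-\lambda t=-\lambda E[\min(Z,t)]\ge-\lambda .$$
If $H=0$ and $D\le\varepsilon_0N$, an arrival picks a uniformly random server with estimate $m$, so $\|\rho-(\pi^+-\pi)\|_1\le C\varepsilon_0$. For small $\varepsilon_0$ we obtain $1+\rho f_t\ge(1-\lambda)/2$ for all $t$.

Fix $T$ and assume first that $t\le s+T$. Apply (5) and (6) to $H(u)+Y(u)f_{t'-u}$, using $\frac{d}{dt}f_t=Af_t+\kappa\iota-\lambda\mathbf 1$. For $t'\in[s,t]$ this gives
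$$H(t')\ge H(s)+Y(s)f_{t'-s}+\int_s^{t'}\big(1+\rho(u)f_{t'-u}\big)\,dX(u)-C_T\eta. \tag{10}$$
If $H$ vanishes somewhere in $[s,t]$, let $t'$ be the supremum of such times. Then $H(t')\le m$ and $X(t')=X(t)$. So in all cases $X(t)-X(s)\le CD(s)+C_T\eta$. By (7),
$$D(t)\le C_1D(s)+C_T\eta,\qquad \int_s^tD\,du\le C_1D(s)+C_T\eta,$$
where $C_1$ does not depend on $T$.

For $t=s+T$, the second bound yields a time $u$ with $D(u)\le C_1D(s)/T+C_T\eta$. The first bound, applied from $u$, then gives $D(s+T)\le C_1^2D(s)/T+C_T\eta$. (This step is Datko's argument [3].) Take $T=2C_1^2$ and iterate. ∎

### 4.3 Finding the drift

Put $b(h)=\beta N(h/N)^r$ and $H'=\sum_i(m-1-e_i)^+$.

**Lemma 4.2.** *The following holds if $\varepsilon_0$ is small enough. Let $N^{-\gamma/3}\le\varepsilon\le\varepsilon_0$ and $N^{3/5}\le h\le\varepsilon N$. Suppose that $D\le\varepsilon N$ and $H\le h$ on $[s,t)$. Then $H'\le C\omega$ on $[s+1,t]$, and*
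$$\delta\int_s^tJ\,du\le(1+C\varepsilon)\,b(h)(t-s)+C\big(h^2/N+\omega(t-s)\big). \tag{11}$$
*If also $H\ge h'\ge N^{3/5}$ on $[s,t)$, then*
$$\delta\int_s^tJ\,du\ge(1-C\varepsilon)\,b(h')(t-s)-C\big(h^2/N+\omega(t-s)\big). \tag{12}$$

*Proof.* The number of idle servers in phase $j$ is $(1+O(\varepsilon))(1-\lambda)\alpha_jN$. Updates therefore increase $H'$ at rate $(m-1)\delta N+O(\varepsilon N)$, while arrivals decrease it at rate $\lambda N1\{H'>0\}$. On any subinterval $[u,v]$,
$$H'(v)-H'(u)=\lambda N\int_u^v1\{H'=0\}-(1+O(\varepsilon))\,\delta N(v-u)+O(\omega). \tag{13}$$
So $H'$ cannot remain positive for longer than $Ch/N\le1$ after time $s$. Removing this initial period changes both sides of (11) and (12) by $O(h^2/N)$, and we may assume that $H'(s)=0$. Applying (13) from the start of each excursion gives $H'\le C\omega$. The left-hand side of (13) is then $O(\omega)$.

For $x=(q,j)$, let $n_x$ be the number of servers in state $(q,m-1,j)$. Put $\bar n_x=\int_s^tn_x\,du$, and let $V_x$ be the number of entries into this state during $(s,t]$. Let $R\ge0$ be the matrix of service transition rates between these states, with zero diagonal. Let $\tilde\alpha$ have entry $\alpha_j$ at $(m-1,j)$ and zeros elsewhere.

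*Entries.* A server that updates in phase $j$ subsequently enters $x=(m-1,j)$, with two exceptions. It may make a service transition or another update while its estimate is below $m-1$, or its estimate may still be below $m-1$ at time $t$. The exceptional transitions have total rate $O(H')=O(\omega)$, and $O(\omega)$ servers are of the second kind. Conversely, every entry by an arrival follows an update in $(s,t]$. Hence
$$V_x=(1+O(\varepsilon))\big(\delta N(t-s)\tilde\alpha+\bar nR\big)_x+O\big(\omega+\omega(t-s)\big). \tag{14}$$

*Exits.* The number of exits from $x$ is $V_x+O(h)$. When $H'=0<H$, exactly $H$ servers have the lowest estimate $m-1$. The integrated exit rate is therefore
$$\int_s^t\frac{n_x}{H}\,\lambda N1\{H'=0\}\,du+O(\bar n_x),$$
with $0/0=0$. The function $n_x$ is a sum of at most $V_x+h$ indicators of intervals, one for each visit to $x$. Summing (13) over these intervals gives
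$$\int_s^tn_x\,\lambda N1\{H'=0\}\,du=(1+O(\varepsilon))\,\delta N\bar n_x+O\big(\omega(V_x+h)\big).$$
Put $\nu=\delta N/h$ and $\nu'=\delta N/h'$. Both are at least $\delta/\varepsilon$, and $\omega N^{-3/5}\le\varepsilon$. The bounds $H\le h$ and $H\ge h'$ thus yield, respectively,
$$\nu\bar n_x\le(1+C\varepsilon)V_x+Ch,\qquad \nu'\bar n_x\ge(1-C\varepsilon)V_x-Ch .$$

Insert (14) into the first inequality and iterate. The resulting series converges for small $\varepsilon_0$, and
$$\bar n\iota\le\delta N(t-s)\sum_{d\ge0}\Big(\frac{1+C\varepsilon}{\nu}\Big)^{d+1}\tilde\alpha R^d\iota+C\,\frac{h+\omega(t-s)}{\nu}.$$
Completing $m-1$ jobs takes at least $k(m-1)=r-1$ service transitions. So $\tilde\alpha R^d\iota$ vanishes for $d<r-1$ and equals $a^{m-1}$ for $d=r-1$. The later terms contribute a factor $1+O(\varepsilon)$.

Since $J=n\iota+O(H')$ and $\delta^2Na^{m-1}\nu^{-r}=b(h)$, this proves (11). Iterating the second inequality $r$ times proves (12). ∎

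From now on $\varepsilon_0<1$ is fixed, small enough for both lemmas and such that $C\varepsilon_0\le1/2$ in (12).

### 4.4 Performance bounds

**Proposition 4.3.** *There is an $\varepsilon_*>0$ such that $D(s)+H(s)\le\varepsilon_*N$ implies $D<N$ at all later times. If moreover $B(s')=0$ for some $s'\ge s$, then from time $s'+\tau_N$ onwards*
$$B=0,\qquad H\le\ell h_N,\qquad D\le Ch_NN^{-\gamma/5},\qquad H'\le C\omega. \tag{15}$$

*Proof.* Let $\ell h_N\le h\le\varepsilon_1N$, where $\varepsilon_1\le\varepsilon_0/2$ is chosen below. Note that $\omega\ll b(h)\le\beta h^2/N$. If $D\le\varepsilon_0N$ and $H\le2h$ on $[s,t)$, then Lemma 4.1 and (11) give
$$D(t)\le C_2\big(e^{-c(t-s)}D(s)+B(s)+h^2/N+N^{3/5}\big) \tag{16}$$
for some $C_2\ge1$. Choose $\theta\le1/(3C_2)$ such that $D\le3C_2\theta h$ implies $|W-H|\le h/20$. Take $\varepsilon_1$ so small that $C_2(h^2/N+N^{3/5})\le\theta h/4$. Call a state *$h$-good* if $H\le h$ and $D\le\theta h$.

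Start from an $h$-good state. Consider times up to and including the first one at which $D>\varepsilon_0N$ or $H>2h$. Since $B\le D$, (16) gives $D\le3C_2\theta h\le h$ at these times.

On an interval $[u,t)$ where $H\ge h/4$, the process $X$ is constant. By (8) and (12),
$$W(t)-W(u)\le-2c\,b(h)(t-u)+Ch^2/N+C\ell\sqrt{N(t-u)}+C\ell^2 .$$
The last two terms are at most $c\,b(h)(t-u)+C\ell^2N/b(h)$, and
$$\ell^2N/b(h)=\ell^2h\,(h_N/h)^{r+1}/\beta\le Ch/\ell.$$
After decreasing $\varepsilon_1$, we obtain
$$H(t)-H(u)\le h/5-c\,b(h)(t-u).$$
Apply this from the start of each sojourn of $H$ in $[h/4,\infty)$. It shows that $H\le6h/5$, so the exit time above never occurs. It also shows that $H$ drops below $h/4$ within time $Ch/b(h)$, and afterwards stays below $h/4+m+h/5\le h/2$.

Set $\varepsilon_*=\theta\varepsilon_1/(3C_2)$. The state at time $s$ is then $h$-good for $h=\varepsilon_1N/(3C_2)$, so all later states are $\varepsilon_1N$-good. This proves the first claim.

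From time $s'$ on we have $B=0$. By the above and (16), if the state is then $h$-good, all states after a further time $C(N/h)^{r-1}$ are $h/2$-good. Halve $h$ until it is below $\ell h_N$. The total time needed is at most $C(N/(\ell h_N))^{r-1}\le C\tau_N/\ell$. After another $\ell^2$ time units, (16) gives
$$D\le C(\ell^2h_N^2/N+N^{3/5})\le Ch_NN^{-\gamma/5}.$$
The bound on $H'$ follows from Lemma 4.2. ∎

### 4.5 The critical limit

**Proposition 4.4.** *Let $s_N\le t_N$ be polynomially bounded, with $(t_N-s_N)/\tau_N\to\infty$. Suppose that with probability $1-p_N\to1$ there are times $s\le s'\le s_N$ with $D(s)+H(s)\le\varepsilon_*N$ and $B(s')=0$. Then the critical limit holds at times $t_N$.*

*Suppose in addition that, for some $p>1$, the norm $\|Q(t_N)\|_p$ is polynomially bounded and $(1+\|Q(t_N)\|_p)\,p_N^{1-1/p}=o(N^{-\gamma})$. Then (3) holds as well.*

*Proof.* Let $\mathcal G$ be the event that (4) holds and that $s,s'$ exist. Fix an integer $U\ge1$. On $\mathcal G$, the bounds (15) hold throughout $[t_N-U\tau_N,t_N+U\tau_N]$. Cut this interval into blocks with lengths between $\Delta$ and $2\Delta$, where $\Delta=\tau_NN^{-\gamma/2}$.

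*The drift.* On a block, (11) gives $\int J\le C\ell^rh_NN^{-\gamma/2}$, and $M$ oscillates by at most $C\ell h_NN^{-\gamma/4}$. By (9) and (15), $H-(1-\lambda)X$ oscillates by at most $Ch_NN^{-\gamma/5}$. As $X$ only grows when $H=0$, the same is true of $X$ and of $H$.

Now apply Lemma 4.2 on the block with $\varepsilon=N^{-\gamma/3}$, $h=\max(\sup H,N^{3/5})$ and $h'=\inf H$. If $\inf H<N^{3/5}$, use $J\ge0$ in place of (12). We find
$$\Big|\int\big(\delta J-b(H)\big)\,du\Big|\le C\ell^rN^{-\gamma/5}\,N^\gamma\Delta .$$
Put $\xi_N(u)=H(t_N+u\tau_N)/h_N$. Let $M_N$ and $X_N$ be the increments of $M$ and $(1-\lambda)X$ since $t_N-U\tau_N$, scaled in the same way. Summing over the blocks and using $N^\gamma\tau_N=h_N$, we get on $\mathcal G$, uniformly for $|u|\le U$,
$$\xi_N(u)=\xi_N(-U)-\beta\int_{-U}^u\xi_N^r+M_N(u)+X_N(u)+o(1). \tag{17}$$
Here $X_N$ is nondecreasing and only grows when $\xi_N=0$.

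*The noise.* We compute the rate at which the predictable quadratic variation of $M$ grows, up to errors $O(D+H)\,dt+O(dX)$.

- Arrivals contribute $\lambda N$.
- Updates contribute $\delta Nm^2(1-\lambda)^2=\lambda m(1-\lambda)^2N$.
- Service transitions contribute $\lambda^2\cdot\lambda N\sum_j\varphi_jv_j$, where $v_j$ is the quadratic variation rate of $w$ in phase $j$.

The sum $\sum_j\varphi_jv_j$ is the variance of the increment of the martingale $w+t$ over one service. That increment is $(Z-z_j)+(z_{j'}-1)$, where $j$ and $j'$ are the initial phases of this job and the next. Its variance is $\mathrm{Var}[Z]$.

The total rate is thus $\sigma^2N$. By the bounds above, the errors integrate to $o(h_N^2)$. Since $N\tau_N=h_N^2$, we have $\langle M_N\rangle(u)\to\sigma^2(u+U)$ in probability, and the jumps of $M_N$ are $O(1/h_N)$. By the martingale central limit theorem [6, Theorem 7.1.4], these two facts imply that $M_N$ converges to $\sigma$ times a Brownian motion. In any joint limit, this Brownian motion is independent of the value at time $-U$.

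*Tightness.* Let $y$ be $\xi_N$ minus the martingale and error terms of (17). Let $\mu$ be the supremum of $|\xi_N-y|$ over $[-U,-U+1]$. When $y>2\mu$ we have $\xi_N\ge y/2>0$, and hence $y'\le-\beta(y/2)^r$. As $r\ge2$, this gives $\xi_N(-U+1)\le C+3\mu$, whatever the initial value. By Doob's inequality,
$$\limsup_NE\big[\xi_N(-U+1)^2\,1_{\mathcal G}\big]\le C, \tag{18}$$
with $C$ independent of $U$.

*The limit.* Take a subsequence along which $\xi_N(-U)$ converges in law for every $U$. The solution of the reflected equation (17) depends continuously on its input, because the Skorokhod map is Lipschitz and the drift is nonpositive and locally Lipschitz. So $\xi_N$ converges on $[-U,U]$ to a solution of (2).

For two solutions of (2) driven by the same Brownian motion, their distance $d$ decreases at rate at least $\beta d^r$. From time $0$ on, the limit can therefore be coupled to within $(\beta(r-1)U)^{-1/(r-1)}$ of a stationary solution. Letting $U\to\infty$ identifies it as the stationary solution.

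When $B=0$ we have $NQ=Nq^*-H+O(D)$, which gives the limit for $Q$. Finally, (18) gives convergence of the means on $\mathcal G$. By Hölder's inequality, the complement of $\mathcal G$ contributes $o(N^{-\gamma})$ to $E[q^*-Q(t_N)]$. ∎

**Theorem 4.5.** *Assume (1), with any PH job sizes and any $\lambda\in(0,1)$. If the servers start independently with distribution $\pi$, then the critical limit and (3) hold at all late times.*

*Proof.* At time $0$ we have $H=B=0$, and $D\le\varepsilon_*N$ w.o.p. Moreover, $Q(t)$ is at most $m$ plus the number of arrivals per server. Apply Proposition 4.4 with $s_N=0$ and $p=2$. ∎

## 5 The stationary system

**Lemma 5.1.** *The system has a unique stationary distribution. For $0<p<1/\lambda-1$, the stationary moment $E[e_1^p]$ is bounded uniformly in $N$.*

*Proof.* Let $\Phi=\sum_i(q_i+z_{j_i}+1/\delta_0)(1+e_i)^p$. Service transitions and updates at server $i$ contribute at most $1-(1+e_i)^p$ to its drift.

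As $q\le e$, an arrival at a server with estimate $e$ increases $\Phi$ by at most $(1+p+o(1))(1+e)^p$ as $e\to\infty$. Here $e$ is the lowest estimate, and $\lambda(1+p)<1$. So the drift is at most $CN-c\sum_i(1+e_i)^p$, with constants depending on $p$.

If $\alpha_j>0$, the state with all servers in $(0,0,j)$ can be reached from every state. Both claims now follow from the Foster–Lyapunov criterion [14] and symmetry. ∎

**Lemma 5.2.** *W.o.p., for all $1\le L\le N^K$, a server whose estimate is at most $L$ throughout an interval of length $\ell^2L$ sends an update in that interval. For $L\ge N^{1/20}$, length $3L/2$ suffices.*

*Proof.* Until its next update, such a server serves at most $L$ jobs, and its total idle time is exponential with rate $\delta_0$. These durations have exponential tails. Apply a Chernoff bound, and a union bound over the servers, $L$ and integer starting times. ∎

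**Theorem 5.3.** *Assume (1), with any PH job sizes and any $\lambda\in(0,1)$. In steady state,*
$$\liminf_{N\to\infty}N^\gamma P[e_1\ne m]\ge\bar\xi .$$
*The critical limit holds in steady state along any sequence of $N$ for which $P[e_1\ne m]\to0$.*

*Proof.* For both claims it suffices to consider such a sequence. Then $E[H+J+B]=o(N)$.

The rate at which servers enter the set $\{e>m\}$ is $\lambda NP[\min_ie_i=m]$. It equals the rate at which they leave, which is at most $\delta_0NP[e_1>m]$. Also $P[\min_ie_i>m]\le P[e_1>m]$. Hence $E[X(1)]=o(N)$. Taking expectations in (7) over a long fixed interval gives $E[D]=o(N)$.

By Lemma 5.1, there is a $K_0$ such that, with probability tending to one, $\max_ie_i(0)\le N^{K_0}$ and $D(0)+H(0)\le\varepsilon_*N$. By Proposition 4.3, overfull servers then receive no jobs and no new ones appear. By Lemma 5.2, $B=0$ at time $s_N=\ell^2N^{K_0}$. Proposition 4.4 and stationarity give the critical limit.

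The number of servers with an estimate below $m$ is $H-H'$. The lower bound follows from (15) and Fatou's lemma. ∎

Two consequences are worth pointing out.

1. The cavity distribution assigns probability zero to $e_1\ne m$. So there is no $c>0$ for which the total variation error of the cavity method is $O(N^{-c})$ in all instances. This is already the case for exponential job sizes, where $\gamma=1/(m+1)$.
2. The queue length distribution at the cavity is insensitive, but $\gamma$ is not. It is determined by the *short* jobs, while the variance only affects the constant $\bar\xi$.

## 6 NBU job sizes

It remains to show that the system reaches the neighbourhood in Proposition 4.3. The first lemma holds for all PH job sizes.

**Lemma 6.1.** *There is an integer $T$ such that the following holds w.o.p. for all integers $s$. If $B=0$ on $[s,s+T]$ and $X(s+T)-X(s)\le N$, then $D+H\le\varepsilon_*N$ at some time in $[s,s+T]$.*

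*Proof.* As $|W|\le CN$, (8) gives $\int_s^{s+T}J\le CN$. Then (7) gives $\sum_{n=s}^{s+T}D(n)\le CN$. These constants do not depend on $T$. So $D(n)>\varepsilon_*N/2$ for only a bounded number of integers $n$ in the interval.

Suppose that $H(n)>\varepsilon_*N/2$. Then some $e<m$ is the estimate of at least $2c_1N$ servers, where $c_1=\varepsilon_*/(4m^2)$. Fix $\Delta\le1$ so small that w.o.p. fewer than $c_1N$ arrivals and updates occur in $[n,n+\Delta]$. Until that count is reached, a server with estimate $e$ receives jobs at rate at most $\lambda/c_1$. We can thus obtain these arrivals by thinning independent Poisson processes with rate $\lambda/c_1$, one per server.

Independently and with probability at least $c$, each of these servers has no Poisson point in $[n,n+\Delta]$, is empty by time $n+\Delta/2$, and sends no update in $[n,n+\Delta]$. Hence $\int_n^{n+1}J\ge cN$ w.o.p. This too can happen for only a bounded number of $n$. Take $T$ larger than the sum of the two bounds. ∎

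The sum of the estimates counts the jobs that have arrived since the last update of their server. We bound it by a transient version of Little's law. Let $\bar F$ be the tail function of $Z$. Let $\bar G_L$ be the tail function of the sum of $L$ job sizes and an independent exponential variable with rate $\delta_0$. By (1),
$$\lambda\int_0^\infty\bar G_L=L-(1-\lambda)(L-m). \tag{19}$$
Let $X_L$ count the arrivals that raise an estimate to $L+1$.

**Lemma 6.2.** *Let the job sizes be NBU, and let the system be stationary or start empty. The following holds w.o.p. for all $m\le L\le N^{1/20}$ and $s\le t\le s+N^{1/10}$. If no estimate exceeds $L+1$ on $[s,t]$, then*
$$\sum_i\min(e_i(t),L)\le\bar G_{L+1}(t-s)\sum_ie_i(s)+\lambda N\int_0^{t-s}\bar G_L-g(t)+L\delta_0\int_s^t\bar F(t-u)g(u)\,du+N^{2/3}, \tag{20}$$
*where $g(t)=\int_{(s,t]}\bar G_L(t-u)\,dX_L(u)$.*

*Proof.* Describe each job in service by its attained service instead of its phase. The system is still Markov, and the completion rates are bounded.

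Let $\psi_i(x)$ be the probability that server $i$ would send no update during the next $x$ time units, if it received $(L-e_i)^+$ jobs now and none later. Updates never occur at a rate above $\delta_0$, so $-\psi_i'\le\delta_0\psi_i$. The NBU property gives $\psi_i\le\bar G_{\max(e_i,L)}$. For fixed $t$, consider
$$F(u)=\sum_i\min(e_i,L)\,\psi_i(t-u),$$
evaluated in the state at time $u$. Then $F(t)$ is the left-hand side of (20), and $F(s)$ is at most the first term on the right. The process $F$ evolves as follows.

- Apart from arrivals, the term of a busy server has drift zero, by the backward equation.
- Apart from arrivals, the term of an idle server has drift $\min(e_i,L)(-\psi_i'-\delta_0\psi_i)\le0$.
- An arrival at a server with $e_i<L$ leaves $\psi_i$ unchanged, so it adds at most $\bar G_L(t-u)$.
- An arrival at a server with $e_i=L$ adds $L\,(\bar F*(-\psi_i'))(t-u)\le L\delta_0(\bar F*\bar G_L)(t-u)$.

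Summing these contributions gives (20) up to martingale terms. These have jumps $O(L)$ and quadratic variation rate $O(L^2N)$.

A martingale with jumps at most $L'$ and predictable quadratic variation at most $v$ exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2v+2L'x))$ [9, Lemma 2.1]. So w.o.p. the martingale terms are $O(\ell N^{3/5})$, uniformly in $s$, in $L$ and in $t$ on a grid of mesh $N^{-2}$. All kernels are Lipschitz in $t$, so rounding $t$ up to the grid costs $O(1)$. ∎

**Theorem 6.3.** *Assume (1), with NBU PH job sizes and any $\lambda\in(0,1)$. If $q_i(0)=e_i(0)=0$ for all $i$, then the critical limit and (3) hold at all late times.*

*Proof.* Let $T$ be as in Lemma 6.1. Up to and including the first time that $H=0$, no estimate exceeds $m$. For such $t\le T$, (19) and (20) with $L=m$ and $s=0$ give
$$H(t)\ge\lambda N\int_T^\infty\bar G_m-N^{2/3}>0 .$$
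So w.o.p. $H>0$ on all of $[0,T]$, and $X(T)=0$. Apply Lemma 6.1, and then Proposition 4.4 with $s_N=T$ and $p=2$. ∎

**Theorem 6.4.** *Assume (1), with NBU PH job sizes and $\lambda<1/2$. Then the critical limit holds in steady state, and the stationary mean response time equals*
$$\frac{m+1}2-\frac{\bar\xi}{\lambda}\,N^{-\gamma}+o(N^{-\gamma}).$$

*Proof.* Fix $1<p<1/\lambda-1$ and a large $K_0$, and work on $[0,s_N]$ with $s_N=N^{2K_0+1}$. Apply Lemma 5.1 and Markov's inequality on a grid of mesh $N^{K_0-1}$. W.o.p. at most $N^{K_0}$ jobs arrive between consecutive grid points. Hence no estimate exceeds $2N^{K_0}$ on $[0,s_N]$, except with probability $O(N^{3-K_0(p-1)})$.

*Removing the overfull servers.* Suppose that no estimate exceeds $L\ge m+2$ from time $t_0$ on. We claim that $\sum_ie_i<(L-1)N$ from time $t_0+\ell^2L$ on.

- For $L\le N^{1/20}$, use (20) with $t-s=\ell^2L$ and $g=0$. By (19), the sum is at most $(L-2(1-\lambda))N+2N^{2/3}$, and $2(1-\lambda)>1$.
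- For larger $L$, Lemma 5.2 bounds the sum by the number of arrivals in the last $3L/2$ time units. This is at most $4LN/5$.

The lowest estimate is then at most $L-2$, so no estimate is raised to $L$. By Lemma 5.2, none exceeds $L-1$ from time $t_0+2\ell^2L$ on. By induction, $B=0$ from some time $s=O(\ell^2N^{2K_0})$ on.

*Bounding $X$.* Use (20) with this $s$ and with $L=m$. Let $g_n$ be the supremum of $g$ over $[s+n\ell^2,s+N^{1/10}]$. By (4), $g_0\le N^2$.

At a jump of $X_m$, the left-hand side of (20) equals $mN=\lambda N\int_0^\infty\bar G_m$. All the tail functions decay exponentially and $\int_0^\infty\bar F=1$. So at any jump time $t\ge s+(n+1)\ell^2$,
$$g(t)\le\kappa g_n+2N^{2/3}.$$
Between jumps $g$ decreases, and $g(t)\le1$ if there is no jump in $[t-\ell^2,t]$. Therefore $g_{n+2}\le\kappa g_n+2N^{2/3}$. As $\lambda<1/2$ means $\kappa<1$, we get $g_n=O(N^{2/3})$ for $n\ge\ell^2$.

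It follows that $X_m$ increases by $O(N^{2/3})$ on some interval of length $T$ with integer endpoints. Since $B=0$, the process $X_m$ counts all arrivals that find $H=0$. By (4), $X$ also increases by $O(N^{2/3})$ on that interval, so Lemma 6.1 applies.

The hypothesis of Proposition 4.4 thus holds with $t_N=2s_N$ and $p_N=O(N^{3-K_0(p-1)})$. By Lemma 5.1, $\|Q\|_p$ is bounded. For large $K_0$ we obtain the critical limit and (3). Little's law gives the mean response time. ∎

## 7 Comparison with simulation results

The experiment mentioned in the introduction [10, Table 3] starts empty and uses Erlang-3 job sizes with $\lambda=0.75$ and $\delta=0.15$. Thus $m=5$, and the reported cavity value $3$ agrees with $(m+1)/2$. Theorem 6.3 covers this system, with $r=13$, $\sigma^2=9/8$ and $\gamma=1/14$.

The constant $\beta$ comes from the large-$\nu$ behaviour of the probability that a slot is lost when it is filled at rate $\nu$. This probability is
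$$\Psi(\nu)=\frac{\delta_0}{\delta_0+\nu}\,E[e^{-\nu Z}]^{m-1}.$$
For $N\le10^5$, the rate $\nu=\delta N/H$ is not yet large. It is then natural to keep $\Psi$ unexpanded, and to approximate the density of $H/N$ by a multiple of
$$\exp\Big(-\frac{2N(1-\lambda)\delta}{\sigma^2}\int_0^x\Psi(\delta/y)\,dy\Big). \tag{21}$$
After scaling, (21) converges to the invariant density of (2). Its use for finite $N$ is a heuristic. The table compares the resulting values of $3-E[H]/(\lambda N)$ with the simulated mean response times.

| $N$ | simulation [10] | cavity | leading term of (3) | density (21) |
|---|---|---|---|---|
| $10^3$ | 2.789 | 3 | 2.96 | 2.75 |
| $10^4$ | 2.872 | 3 | 2.97 | 2.87 |
| $10^5$ | 2.920 | 3 | 2.97 | 2.92 |

The leading term has the right sign but underestimates the gap at these sizes. The density (21), which has no fitted parameters, accounts for the gap at the two largest sizes.

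## 8 Conclusion and future work

We studied the pull policy with idle updates at exactly one update per $m\ge2$ jobs. The free slots form a nearly critical queue at every load. For all PH job sizes, this makes the stationary error of the cavity distribution at least of order $N^{-1/(k(m-1)+2)}$. In three cases we obtained the exact first-order correction to the mean queue length.

We have not proved convergence to the cavity distribution in steady state when $\lambda\ge1/2$ or when the job sizes are not NBU. By Theorem 5.3, showing that $P[e_1\ne m]\to0$, at any rate, would give the critical limit in those cases too.

Deterministic job sizes fall outside our analysis. For them, (21) suggests an error of order $1/\log N$. It would also be interesting to know which tie-breaking rules avoid the slow convergence.
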